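# A Law of Robustness for Two-Layer Networks with Arbitrary Activations: From Lipschitz Constants to Gradient Norms

Claude

*Autonomous unpublished manuscript*

Bubeck, Li and Nagaraj conjectured that a two-layer network with $k$ neurons and any Lipschitz activation needs a Lipschitz constant of order $\sqrt{n/k}$ to fit $n$ random labels on the sphere in $\mathbb R^d$. Existing results restrict the weights, the activation, or the relation between $n$ and $d$. We prove the conjecture up to a factor $\sqrt{\log d}$ for arbitrary weights and arbitrary continuous activations, even when each neuron chooses its activation after seeing the data. For polynomial activations of fixed degree we prove it with no logarithm. We also extend the law to average gradients. For networks with polynomially bounded Lipschitz constant, the lower bound holds, up to a logarithm, for the $L^q$ norm of the gradient once $q$ exceeds the overparametrization ratio $kd/n$ by a logarithmic factor. Both this threshold and the bound are sharp up to logarithms. The proofs apply a log-Sobolev moment bound, similar to Gao's variation-based concentration, at every scale of the heat semigroup, with a dimension count in place of covering numbers.

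## 1. Introduction

A law of robustness says that a small model can fit noisy data only by being sensitive to its input. The subject began with two-layer networks

$$f(x)=\sum_{\nu=1}^k a_\nu\,\phi(w_\nu\cdot x+b_\nu).$$

Let $x_1,\dots,x_n$ be uniform on the unit sphere of $\mathbb R^d$, with independent random signs as labels. Bubeck, Li and Nagaraj [5] conjectured that, for any Lipschitz activation $\phi$, with high probability every network that fits these data satisfies

$$\|f\|_{\rm Lip}\ge c\sqrt{n/k}. \tag{1}$$

About $n/d$ neurons suffice to fit the data, so (1) says that robustness costs a further factor $d$ in width.

The conjecture places no bound on the weights, and this is its main difficulty. Very large neurons can cancel and leave a smooth function, so a bound on $\|f\|_{\rm Lip}$ does not confine the parameters to a set that can be covered. In [5], (1) is established when $n\approx d$, and for polynomial activations of degree $m$ when $n\approx d^m$. Bubeck and Sellke [6] obtain it up to a logarithm, and for far more general models, provided the parameters are polynomially bounded. Shmalo [13] removes that proviso for piecewise linear activations, again up to a logarithm, by exploiting their kinks. These results leave open the sigmoid, GELU and the sine, as well as the general Lipschitz activation of the conjecture.

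A second question concerns the measure of sensitivity. A large Lipschitz constant may be attained on a negligible part of the input space, so a lower bound on an average of the gradient would say more. The mean squared gradient obeys no such law [6]. Which averages do?

We address both questions.

THEOREM (INFORMAL). *With high probability, the following hold for every $k$-neuron network $f$, with any weights and any continuous activations, that fits $n$ noisy labels below the noise level.*

(I) *$\|f\|_{\rm Lip}\gtrsim\sqrt{n/(k\log d)}$. For polynomial activations of fixed degree, (1) holds as stated.*

(II) *If $\|f\|_{\rm Lip}$ is polynomially bounded, then $(\mathbb E|\nabla f|^q)^{1/q}=\tilde\Omega(\sqrt{n/k})$ already for some $q=\tilde O(1+kd/n)$.*

*When $(n\log n)/d\lesssim k\le n$, both the order $q$ and the bound in (II) are optimal up to logarithmic factors.*

We take the notion of variation from Gao's analysis of Wasserstein distributionally robust optimization [8]. There, a transportation-information inequality bounds the fluctuation of a function by its *variation*, meaning its Lipschitz norm or an integrated gradient norm. The function class is then localized by variation. In our problem, the variation is the only quantity under control. Our proofs have two steps.

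First, in Section 3, we apply a log-Sobolev moment bound to the heat kernels of the sphere, whose transportation constants vanish with time. This splits any network into polynomial networks with the same first layer. Their degrees grow like $3^j$, while their sizes are at most of order $2^{-j}$ times the variation of $f$. The splitting acts linearly on $f$, so it preserves all cancellation between neurons.

Second, in Section 4, we pass from one function to the localized class without covering it. A high power of the empirical process is a polynomial in the parameters. Its supremum over an *arbitrary* parameter set costs only the dimension of a space of polynomials.

**Related Work**

Laws of robustness have been studied without isoperimetry [15], for discontinuous classifiers [4], and in connection with robust generalization [11]. Several of our tools come from other subjects. Maiorov [10] projected sums of ridge functions onto polynomials to prove lower bounds in approximation theory. Lemma 3 is the theorem of Kiefer and Wolfowitz [9] on optimal designs, and applying such a bound to high powers follows Barvinok [3]. The polynomial substitute for the exponential in Theorem 2 is in the spirit of Catoni [7]. The network in Proposition 2 is a variant of the cap constructions in [5].

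Section 2 fixes the setting. Section 3 gives the multiscale decomposition, and Section 4 the uniform bounds and the two laws. Section 5 contains examples and the matching construction, and Section 6 lists what remains open. Proofs are collected in the appendices.

## 2. Two-Layer Networks and Their Variation

**Notation.** Let $d\ge3$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\mu$ be its uniform probability measure. We write $\bar f=\int f\,d\mu$ and call $f$ centered if $\bar f=0$. The $L^a$ norm of a function on $\mathbb S$, or of a random variable, is $\|\cdot\|_a$. We write $u\wedge v=\min(u,v)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Lipschitz constants and the Wasserstein distance $\mathcal W_2$ refer to geodesic distance. A lower bound on $\|f\|_{\rm Lip}$ therefore also holds for the Euclidean Lipschitz constant. For Lipschitz $f$, with tangential gradient $\nabla f$, the *variation of order $q$* is

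$$\mathcal V_q(f):=\Big(\int|\nabla f|^q\,d\mu\Big)^{1/q}.$$

It is nondecreasing in $q$ and at most $\|f\|_{\rm Lip}$.

We work with the classes

$$\mathcal F_k:=\Big\{\sum_{\nu=1}^k g_\nu(w_\nu\cdot x):\ w_\nu\in\mathbb S,\ g_\nu\in C[-1,1]\Big\},\qquad \mathcal P_{k,m}:=\Big\{\sum_{\nu=1}^k\sum_{l=0}^m c_{\nu l}(w_\nu\cdot x)^l:\ w_\nu\in\mathbb S,\ c_{\nu l}\in\mathbb R\Big\}.$$

The first contains every $k$-neuron network with a continuous activation, because scales and biases can be absorbed into $g_\nu$. An element of $\mathcal P_{k,m}$ is linear in its coefficients $\mathbf c\in\mathbb R^{k(m+1)}$ and has degree at most $m$ in its directions $W=(w_1,\dots,w_k)\in\mathbb R^{kd}$.

The following is assumed throughout.

ASSUMPTION 1. *The pairs $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$, where $x\sim\mu$ and $y\in[-1,1]$.*

Let $\mathbb E_n$ denote the sample average. Set $\eta(x)=\mathbb E[y\mid x]$, $\xi=y-\eta(x)$ and $\sigma^2=\mathbb E\xi^2$. For $0<\varepsilon\le1$, we say that $f$ *overfits by $\varepsilon$* if

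$$\mathbb E_n(y-f(x))^2\le\sigma^2-\varepsilon .$$

An interpolant of random signs overfits by $1$.

A *multiplier* is a variable $\zeta=\zeta(x,y)$ such that $|\zeta|\le2$ and $\mathbb E[\zeta\mid x]$ is constant. It satisfies $\mathbb E[\zeta p(x)]=0$ for every centered $p$. Overfitting forces a correlation with one of three multipliers.

LEMMA 1 **(Overfitting and correlation).** *With probability at least $1-6e^{-n\varepsilon^2/3200}$, every continuous $f$ that overfits by $\varepsilon$ satisfies*

$$\max_{\zeta\in\{\xi,1,-1\}}\mathbb E_n\big[\big(\zeta(f-\bar f)\big)\wedge10\big]\ge\varepsilon/4 .$$

## 3. Variation-based Concentration across Scales

### 3.1. Heat Kernels

A probability measure $\mathbb Q$ satisfies the log-Sobolev inequality $\mathrm{LS}(\tau)$ if $\mathrm{Ent}_{\mathbb Q}(h^2)\le\tau\int|\nabla h|^2d\mathbb Q$ for all Lipschitz $h$. This implies the transportation-information inequality $T_2(\tau)$ used in [8], namely $\mathcal W_2(\cdot,\mathbb Q)^2\le\tau\,\mathrm{KL}(\cdot\,\|\,\mathbb Q)$ [12]. It also implies a moment form of variation-based concentration [1]:

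$$\|h-\mathbb E_{\mathbb Q}h\|_{L^a(\mathbb Q)}\le\sqrt{\tau a/2}\;\big\||\nabla h|\big\|_{L^a(\mathbb Q)},\qquad a\ge2. \tag{2}$$

Let $P_t=e^{t\Delta}$ be the heat semigroup on $\mathbb S$. The sphere has Ricci curvature $d-2$. Hence $\mu$ satisfies $\mathrm{LS}(2/(d-2))$, and in particular $\mathrm{LS}(6/d)$, while each kernel $P_t(x,\cdot)$ satisfies $\mathrm{LS}(4t)$ [2, Theorem 5.5.2 and Proposition 5.7.1].

LEMMA 2. *For Lipschitz $f$, $a\ge2$ and $t>0$,*

$$\|f-\bar f\|_a\le\sqrt{3a/d}\;\mathcal V_a(f),\qquad \|f-P_tf\|_a\le\sqrt{at}\;\mathcal V_a(f).$$

### 3.2. Decomposition of a Single Network

PROPOSITION 1 **(Multiscale decomposition).** *Set $m_j=3^{j+1}d$. For every Lipschitz $f\in\mathcal F_k$ there are centered functions $p_j\in\mathcal P_{k,m_j}$, $j\ge0$, all with the same directions as $f$, such that*

$$\|p_j\|_a\le2^{1-j}\sqrt{a/d}\;\mathcal V_a(f),\qquad a\ge2, \tag{3}$$

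$$\Big\|f-\bar f-\sum_{j=0}^Jp_j\Big\|_\infty\le3\cdot2^{-J}\|f\|_{\rm Lip},\qquad J\ge0. \tag{4}$$

Level $j$ has about $3^jkd$ coefficients and relative size $2^{-j}$. The series $\sum_j2^{-j}\sqrt{3^j}$ converges, and this is why a free choice of activations costs no more than the $kd$ parameters of the first layer.

## 4. Laws of Robustness

### 4.1. Dimension Arguments

A class localized by variation corresponds to a parameter set that is unbounded and hard to describe. The next lemma needs no information about that set.

LEMMA 3 **(Dimension as a union bound).** *Let $\Theta$ be a nonempty subset of a Euclidean space. Let $G$ be a random real polynomial that takes values in a fixed linear space of dimension at most $\mathcal N$. Then*

$$\mathbb E\sup_{\theta\in\Theta}G(\theta)^2\le\mathcal N\sup_{\theta\in\Theta}\mathbb E\,G(\theta)^2 .$$

### 4.2. The Lipschitz Norm

THEOREM 1 **(Localization by Lipschitz norm).** *Let $\zeta$ be a multiplier and $T\ge1$. With probability at least $1-e^{-T}$, every Lipschitz $f\in\mathcal F_k$ satisfies*

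$$\big|\mathbb E_n[\zeta(f-\bar f)]\big|\le C\sqrt{\frac{k\log d+T/d}{n}}\;\|f\|_{\rm Lip}.$$

*For the class $\mathcal P_{k,m}$, $m\ge1$, the same holds with $\log(em)$ in place of $\log d$.*

Combining this with Lemma 1 gives the first law.

COROLLARY 1 **(Lipschitz law).** *Let $T\ge1$. With probability at least $1-6e^{-n\varepsilon^2/3200}-3e^{-T}$, every $f\in\mathcal F_k$ that overfits by $\varepsilon$ satisfies*

$$\|f\|_{\rm Lip}\ge c\,\varepsilon\sqrt{\frac{n}{k\log d+T/d}} .$$

*For the class $\mathcal P_{k,m}$, the same holds with $\log(em)$ in place of $\log d$.*

No relation between $n$, $k$ and $d$ is assumed, and the logarithm involves neither $n$ nor $k$.

### 4.3. The Gradient Norm

A bound on $\mathcal V_q(f)$ controls only $q$ moments of $f$. We therefore bound a truncated sum, which is all that Lemma 1 requires.

THEOREM 2 **(Localization by gradient norm).** *Let $\zeta$ be a multiplier, $q$ a positive multiple of $4$, $v>0$, and $B,H\ge1$. Set $\Lambda=\log(ndqH)$. With probability at least $1-e^{-kd\Lambda}$, every $f\in\mathcal F_k$ with $\mathcal V_q(f)\le v$ and $\|f\|_{\rm Lip}\le H$ satisfies*

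$$\mathbb E_n\big[\big(\zeta(f-\bar f)\big)\wedge B\big]\le Cv\sqrt{\frac{k\Lambda}{n}}+\frac{CB\,kd\Lambda}{nq}+\frac2n .$$

COROLLARY 2 **(Gradient law).** *With $q,H,\Lambda$ as in Theorem 2, suppose that $q\ge Ckd\Lambda/(\varepsilon n)$. With probability at least $1-6e^{-n\varepsilon^2/3200}-3e^{-kd\Lambda}$, every $f\in\mathcal F_k$ that overfits by $\varepsilon$ and has $\|f\|_{\rm Lip}\le H$ satisfies*

$$\mathcal V_q(f)>v_\star:=c\,\varepsilon\sqrt{\frac{n}{k\Lambda}} .$$

The bound $H$ enters only through its logarithm, and the weights remain unrestricted. For example, take $H=(nkd)^{100}$ with $\varepsilon$ fixed. Then one can choose $q=O\big(1+\frac{kd}{n}\log(nkd)\big)$, with $\Lambda=O(\log(nkd))$.

## 5. Applications

### 5.1. The Bubeck–Li–Nagaraj Conjecture

In both examples the labels are independent random signs, and we take $T=kd$ and $\varepsilon=1/2$.

EXAMPLE 1 (ARBITRARY ACTIVATIONS). With probability at least $1-6e^{-cn}-3e^{-kd}$, every $k$-neuron network with mean squared training error at most $1/2$ has

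$$\|f\|_{\rm Lip}\ge c\sqrt{n/(k\log d)}.$$

A single event covers all continuous activations. The bound therefore also applies to trainable activations and to projection pursuit regression. ♣

EXAMPLE 2 (POLYNOMIAL ACTIVATIONS). If $\phi$ is a polynomial of degree $m$, then with the same probability every such network has $\|f\|_{\rm Lip}\ge c\sqrt{n/(k\log(em))}$. For each fixed polynomial activation, this is (1) for all $n$, $k$ and $d\ge3$. ♣

### 5.2. Sensitivity near Test Points

The gradient law concerns the population measure. It therefore says something about fresh inputs, which a Lipschitz lower bound does not.

COROLLARY 3 **(Distribution shift).** *On the event of Corollary 2, each $f$ considered there admits a distribution $\mathbb Q$ such that $|\nabla f|\ge v_\star/2$ holds $\mathbb Q$-almost surely and*

$$\mathcal W_2(\mathbb Q,\mu)\le\sqrt{6q\log(2H/v_\star)/d}.$$

Take $k\ge n/d$ and the parameters chosen after Corollary 2. Then a perturbation of root mean square size $\tilde O(\sqrt{k/n})$ moves a fresh input to a point where the gradient has norm $\tilde\Omega(\sqrt{n/k})$.

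### 5.3. Sharpness of the Gradient Law

PROPOSITION 2. *Suppose the labels are signs independent of the inputs, $8\le k\le n$, and $\kappa:=kd/n\ge C\log n$. Fix $q\ge1$. With probability at least $1-3e^{-c\kappa}$, some ReLU network $f$ with at most $k$ neurons interpolates the data and satisfies $\|f\|_{\rm Lip}\le3n$ and*

$$\mathcal V_q(f)\le C\sqrt{n/k}\,\big(1+q/\kappa\big)\,e^{-c\kappa/q}.$$

For $q\le c\kappa/\log n$ this gives $\mathcal V_q(f)\le1/n$, so no law holds at that order. For $q$ of order $\kappa\log(nd)$ it matches Corollary 2 up to logarithms. Thus, up to logarithms, the moment of the gradient at which overfitting becomes visible is the number of parameters per sample.

## 6. Concluding Remarks

Localizing by variation yields a law of robustness for two-layer networks with no condition on the weights and none on the activations beyond continuity. It also identifies which gradient norms obey the law. Three limitations remain.

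*The logarithm.* For non-polynomial activations we fall short of (1) by a factor $\sqrt{\log d}$. It comes from the degree $m_0=3d$ of the coarsest level. We do not know whether it can be removed.

*The auxiliary bound $H$.* Theorem 2 uses $H$ only to stop the decomposition at a finite level. A version without it would need a separate regularity estimate for sums of ridge functions.

*Other input distributions.* Lemma 3 is distribution-free. Proposition 1, however, uses rotation invariance to keep the directions fixed, so our results do not cover all the isoperimetric distributions of [6].

## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* Each of $\xi$, $\xi\eta$ and $\xi^2$ takes values in an interval of length $4$. By Hoeffding's inequality, with the stated probability,

$$|\mathbb E_n\xi|,\quad|\mathbb E_n\xi\eta|,\quad|\mathbb E_n\xi^2-\sigma^2|\ \le\ \varepsilon/20 .$$

On this event, suppose that $f$ overfits by $\varepsilon$ and that the maximum in the lemma is below $\varepsilon/4$.

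Since $\sigma^2\le1$, we have $\mathbb E_n|f|\le2$. Also $(\bar f-f)\wedge10\ge(\bar f\wedge10)-|f|$. The multiplier $-1$ thus gives $\bar f\wedge10<2+1/4$. The multiplier $1$ gives the same bound for $-\bar f$, so $|\bar f|\le3$.

The quantity $\xi^2-(y-f)^2=2\xi(f-\eta)-(f-\eta)^2$ is at most $2\xi(f-\eta)$, and it is at most $4$. Since $|\xi(\bar f-\eta)|\le8$, it follows that

$$\xi^2-(y-f)^2\le2\big[\big(\xi(f-\bar f)\big)\wedge10\big]+2\xi(\bar f-\eta).$$

Averaging over the sample gives $19\varepsilon/20\le\varepsilon/2+8\varepsilon/20$, a contradiction. □

## Appendix B: Proofs for Section 3

*Proof of Lemma 2.* The first bound is (2) for $\mu$. For the second, let $X\sim\mu$ and $Y\sim P_{t/2}(X,\cdot)$. Apply (2) conditionally on $X$, with $\tau=2t$, and integrate the $a$-th power. Since $Y\sim\mu$,

$$\|f(Y)-P_{t/2}f(X)\|_a\le\sqrt{at}\;\mathcal V_a(f).$$

By reversibility, $\mathbb E[P_{t/2}f(X)\mid Y]=P_tf(Y)$. Jensen's inequality, applied conditionally on $Y$, finishes the proof. □

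*Proof of Proposition 1.* Let $\Pi_l$ be the projection onto spherical harmonics of degree $l$, on which $P_t$ acts as multiplication by $e^{-tl(l+d-2)}$. Set

$$t_j=\frac{4^{-j}}{d},\qquad f_j=\sum_{l=1}^{m_j}\Pi_lP_{t_j}f,\qquad p_0=f_0,\qquad p_j=f_j-f_{j-1}\quad(j\ge1).$$

By the Funk–Hecke formula, $\Pi_l$ maps $g(w\cdot x)$ to a multiple of the Gegenbauer polynomial of degree $l$ in $w\cdot x$. Hence $p_j$ is a centered element of $\mathcal P_{k,m_j}$ with the directions of $f$.

We first bound the truncation error $e_j:=\|P_{t_j}f-\bar f-f_j\|_\infty$. The harmonics of degree $l$ form a space of dimension

$$h_l\le\binom{l+d}{d}\le\big(e(1+l/d)\big)^d,$$

and the addition formula gives $\|\Pi_lf\|_\infty\le\sqrt{h_l}\,\|\Pi_lf\|_2$. For $l\ge m_j$, write $l=3^jud$ with $u\ge3$. Then

$$\log h_l\le d\,(1+u+j\log3)\le d\,(9/4)^ju^2=t_jl^2 .$$

Consequently,

$$e_j\le\|f-\bar f\|_2\sum_{l>m_j}e^{-t_jl^2/2}\le\|f-\bar f\|_2\,\frac{e^{-t_jm_j^2/2}}{t_jm_j}.$$

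Here $t_jm_j=3(3/4)^j$ and $t_jm_j^2=9d(9/4)^j\ge27(1+j)$. Together with Lemma 2, this gives

$$e_j\le\frac{2^{-j}\,\mathcal V_2(f)}{100\sqrt d}. \tag{5}$$

The semigroup contracts $L^a$. For $j\ge1$, Lemma 2 therefore yields

$$\|P_{t_j}f-P_{t_{j-1}}f\|_a\le\|f-P_{3t_j}f\|_a\le\sqrt3\cdot2^{-j}\sqrt{a/d}\;\mathcal V_a(f).$$

The same bound, with $j=0$, holds for $\|P_{t_0}f-\bar f\|_a$. Adding the errors (5) proves (3), since $\sqrt3+0.03<2$.

Finally, let $Y\sim P_t(x,\cdot)$. Then $\mathbb E|Y-x|^2=2(1-e^{-(d-1)t})\le2dt$. Geodesic distance is at most $\pi/2$ times Euclidean distance, so

$$\|f-P_{t_J}f\|_\infty\le(\pi/\sqrt2)\,2^{-J}\|f\|_{\rm Lip}.$$

Adding (5) proves (4). □

## Appendix C: Proofs for Section 4

### C.1. Proof for Section 4.1

*Proof of Lemma 3.* By continuity, the supremum may be taken over a countable dense subset of $\Theta$. By monotone convergence, we may then assume that $\Theta$ is finite.

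Let $u_1,\dots,u_r$, with $r\le\mathcal N$, be a basis for the restrictions to $\Theta$ of the given space. The case $r=0$ is trivial. Otherwise the vectors $u(\theta)=(u_1(\theta),\dots,u_r(\theta))$ span $\mathbb R^r$. Choose a probability measure $\pi$ on $\Theta$ that maximizes the determinant of $M=\int uu^\top d\pi$. Then $M$ is invertible.

Differentiating $\log\det M$ along the segment from $\pi$ to the point mass at $\theta$ gives $u(\theta)^\top M^{-1}u(\theta)\le r$. Write $G=\mathbf b\cdot u$ on $\Theta$. By Cauchy–Schwarz,

$$G(\theta)^2\le r\,\mathbf b^\top M\mathbf b=r\int G^2d\pi\qquad\text{for all }\theta\in\Theta.$$

The measure $\pi$ is not random, so taking expectations proves the claim. □

### C.2. Proofs for Section 4.2

*Proof of Theorem 1.* Write $Z(p)=\sum_{i\le n}\zeta_ip(x_i)$. Let $\mathcal Q(m,v)$ be the set of centered $p\in\mathcal P_{k,m}$ with $\|p\|_a\le v\sqrt a$ for all $a\ge2$. For such $p$, the summands of $Z(p)$ are independent and centered, with subgaussian norm at most $Cv$. Hence [14, Sections 2.5–2.6]

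$$\|Z(p)\|_{2r}\le Cv\sqrt{nr}\qquad\text{for all integers }r\ge1.$$

Let $N=k(m+1)$ and $r\ge r(m):=N+kd\log(em)$. As a function of $(W,\mathbf c)$, the power $Z(p)^r$ is homogeneous of degree $r$ in $\mathbf c$ and has degree at most $mr$ in $W$. Such polynomials form a space of dimension

$$\binom{N+r-1}{r}\binom{kd+mr}{kd}\le2^{N+r}\,(em)^{kd}\Big(1+\frac{r}{kd}\Big)^{kd}\le(2e)^{2r}.$$

Apply Lemma 3 to $Z(p)^r$, with $\Theta$ the set of parameters that represent elements of $\mathcal Q(m,v)$, and take $2r$-th roots. Choosing $r=\lceil r(m)+T\rceil$, so that $T\le2r$, we obtain

$$\Big\|\sup_{p\in\mathcal Q(m,v)}|Z(p)|\Big\|_T\le Cv\sqrt{n\,(r(m)+T)}. \tag{6}$$

By homogeneity, it suffices to consider $f\in\mathcal F_k$ with $\|f\|_{\rm Lip}\le1$. Proposition 1 gives $Z(f-\bar f)=\sum_jZ(p_j)$, where $p_j\in\mathcal Q(m_j,2^{1-j}/\sqrt d)$. Thus $|Z(f-\bar f)|$ is at most the sum $S$ of the suprema of $|Z|$ over these classes, and $S$ does not depend on $f$.

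Since $r(m_j)\le C3^jkd\log d$, Minkowski's inequality and (6) give

$$\|S\|_T\le C\sqrt{\frac nd}\sum_{j\ge0}2^{-j}\sqrt{3^jkd\log d+T}\le C\sqrt{n\,(k\log d+T/d)} .$$

By Markov's inequality, $S\le e\|S\|_T$ with probability at least $1-e^{-T}$. This proves the first claim.

The second claim follows from the first when $m>d$. When $m\le d$, Lemma 2 gives $f-\bar f\in\mathcal Q(m,\sqrt{3/d})$, and $r(m)\le3kd\log(em)$. Apply (6) and Markov's inequality. □

*Proof of Corollary 1.* If $f$ is not Lipschitz there is nothing to prove. Otherwise, apply Theorem 1 to the three multipliers of Lemma 1 and use $u\wedge10\le u$. □

### C.3. Proofs for Section 4.3

We use a polynomial that can stand in for the exponential function.

LEMMA 4. *Let $s\ge2$ be even, and set $\psi(u)=\sum_{a=0}^su^a/a!+u^s/s!$.*

(I) *For real $u$, $\psi(u)\ge\exp(u\wedge(s/2))$.*

(II) *If $U$ is a complex random variable with $\mathbb EU=0$ and $\|U\|_a\le b\sqrt a$ for $2\le a\le2s$, then $\mathbb E|\psi(U)|^2\le e^{Cb^2}$.*

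*Proof.* (I) For $u\le0$, a Taylor polynomial of even degree is at least $e^u$. For $0\le u\le s/2$, the omitted terms of the exponential series sum to at most $(u^s/s!)\sum_{i\ge1}2^{-i}=u^s/s!$. For larger $u$, use that $\psi$ increases on $[0,\infty)$.

(II) Expand $\psi(U)\psi(\overline U)$. The constant term is $1$, and the linear terms have mean zero. The terms of total degree $a\ge2$ sum to at most $4(2|U|)^a/a!$ in modulus. Let $\gamma$ be standard normal, so that $\sqrt a\le C\|\gamma\|_a$. Then

$$\mathbb E|\psi(U)|^2\le1+4\sum_{a\ge2}\frac{\mathbb E|Cb\gamma|^a}{a!}\le1+8\,\mathbb E[\cosh(Cb\gamma)-1]\le e^{4C^2b^2}.\qquad\square$$

*Proof of Theorem 2.* Set $s=q/2$ and $J=\lceil\log_2(3Hn)\rceil$. For $f$ as in the theorem, let $p=\sum_{j\le J}p_j$ be given by Proposition 1. By (4),

$$\|f-\bar f-p\|_\infty\le1/n. \tag{7}$$

The functions $p_0,\dots,p_J$ are described by $\theta=(W,\mathbf c_0,\dots,\mathbf c_J)$, where $\mathbf c_j$ has $N_j=k(m_j+1)\le4kd\,3^j$ entries. Let $\Theta$ be the set of all $\theta$ that arise in this way. It does not depend on the sample.

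For $\lambda>0$ and $z\in\mathbb C^{J+1}$, define

$$G(\theta;z)=\prod_{i=1}^n\psi\Big(\lambda\zeta_i\sum_{j=0}^Jz_jp_j(x_i)\Big)=\sum_\alpha G_\alpha(\theta)\,z^\alpha ,$$

where $\alpha=(\alpha_0,\dots,\alpha_J)$ runs over finitely many multi-indices. We bound each coefficient $G_\alpha$ uniformly over $\Theta$ and then sum.

*Size of a coefficient.* Let $R_j=2\cdot1.9^j$, so that $\sum_jR_j2^{-j}\le40$. If $|z_j|=R_j$ for all $j$, then $U=\lambda\zeta\sum_jz_jp_j(x)$ is centered. By (3), it satisfies $\|U\|_a\le160\lambda v\sqrt{a/d}$ for $2\le a\le q$. Independence and Lemma 4(II) give

$$\|G(\theta;z)\|_2\le K:=\exp(Cn\lambda^2v^2/d).$$

Cauchy's integral formula on this torus and Minkowski's inequality then yield

$$\|G_\alpha(\theta)\|_2\le K\prod_jR_j^{-\alpha_j}\qquad\text{for all }\theta\in\Theta.$$

*Dimension.* The real polynomial $G_\alpha$ is homogeneous of degree $\alpha_j$ in $\mathbf c_j$ and has degree at most $nsm_J$ in $W$. It therefore lies in a fixed space of dimension at most

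$$\mathcal N_W\prod_j\binom{N_j+\alpha_j-1}{\alpha_j},\qquad \mathcal N_W:=(1+nsm_J)^{kd}.$$

Since $m_J\le9d(3Hn)^2$, we have $\mathcal N_W\le e^{Ckd\Lambda}$.

*Summation.* Applying Lemma 3 to each $G_\alpha$ gives

$$\mathbb E\sup_\Theta|G(\theta;1,\dots,1)|\le K\sqrt{\mathcal N_W}\,\prod_{j=0}^J\ \sum_{a\ge0}\binom{N_j+a-1}{a}^{1/2}R_j^{-a}.$$

By Cauchy–Schwarz and $2/R_j^2\le1/2$, the $j$-th factor is at most

$$\Big(\sum_{a\ge0}2^{-a}\Big)^{1/2}\Big(\sum_{a\ge0}\binom{N_j+a-1}{a}\Big(\frac{2}{R_j^2}\Big)^a\Big)^{1/2}=\sqrt2\,\Big(1-\frac2{R_j^2}\Big)^{-N_j/2}\le\sqrt2\,e^{2N_j/R_j^2}.$$

Now $\sum_jN_j/R_j^2\le kd\sum_j(3/3.61)^j\le Ckd$, and $J+1\le C\Lambda$. The expectation is therefore at most $Ke^{Ckd\Lambda}$.

By Markov's inequality and Lemma 4(I), with probability at least $1-e^{-kd\Lambda}$,

$$\sum_{i=1}^n\big(\lambda\zeta_ip(x_i)\big)\wedge\frac s2\le\frac{Cn\lambda^2v^2}{d}+Ckd\Lambda\qquad\text{for all }\theta\in\Theta.$$

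Choose

$$\lambda=\frac{s}{2B}\wedge\frac dv\sqrt{\frac{k\Lambda}{n}}.$$

Since $\lambda B\le s/2$, the left side is at least $n\lambda\,\mathbb E_n[(\zeta p)\wedge B]$. Dividing by $n\lambda$ gives the first two terms of the claimed bound. By (7), replacing $p$ with $f-\bar f$ adds at most $2/n$. □

*Proof of Corollary 2.* If $n\varepsilon\le40$, the probability bound is vacuous. Otherwise, apply Theorem 2 with $B=10$ and $v=v_\star$ to the three multipliers of Lemma 1. For suitable constants in the corollary, each of the three terms in Theorem 2 is at most $\varepsilon/20$. By Lemma 1, no $f\in\mathcal F_k$ with $\mathcal V_q(f)\le v_\star$ and $\|f\|_{\rm Lip}\le H$ can then overfit by $\varepsilon$. □

## Appendix D: Proofs for Section 5

*Proof of Corollary 3.* Let $A=\{|\nabla f|\ge v_\star/2\}$. Then

$$v_\star^q<\mathcal V_q(f)^q\le(v_\star/2)^q+H^q\mu(A),$$

so $\mu(A)\ge(v_\star/2H)^q$. The measure $\mathbb Q=\mu(\cdot\mid A)$ thus has $\mathrm{KL}(\mathbb Q\,\|\,\mu)\le q\log(2H/v_\star)$. Apply $T_2(6/d)$. □

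*Proof of Proposition 2.* Condition on the labels. Let $b=\lceil4n/k\rceil\le5n/k$ and $\beta=d/(64b)$. Then $\beta\ge\kappa/320\ge2\log n$, provided the constant in the hypothesis is large enough.

Partition the indices into at most $n/b+2\le k/2$ groups $I$, each of size at most $b$ and with a common label $y_I$. Define

$$w_I=\sum_{i\in I}x_i,\qquad f(x)=\sum_Iy_I\,\varphi(w_I\cdot x),\qquad \varphi(u)=2\big(u-\tfrac14\big)_+-2\big(u-\tfrac34\big)_+ .$$

This is a ReLU network with at most $k$ neurons.

For a unit vector $u$ and $x\sim\mu$, we have $\mathbb Ee^{\lambda u\cdot x}\le e^{\lambda^2/(2d)}$. A sum of at most $b$ independent terms $u\cdot x_i$ therefore exceeds $1/4$ with probability at most $e^{-2\beta}$, and the same holds for its negative.

Condition on each $x_i$ in turn and take a union bound. With probability at least $1-n^2e^{-2\beta}\ge1-e^{-\beta}$,

$$\big|w_I\cdot x_i-\mathbf 1\{i\in I\}\big|\le1/4\qquad\text{for all }i,I.$$

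On this event $f$ interpolates the data, and $|w_I|^2=\sum_{i\in I}w_I\cdot x_i\le5b/4$. Hence, almost everywhere,

$$|\nabla f(x)|\le5\sqrt{n/k}\;M(x),\qquad M(x):=\#\{I:\ w_I\cdot x>1/4\}.$$

Since $M\le k/2$, we get $\|f\|_{\rm Lip}\le3n$.

It remains to bound $\int M^qd\mu$. For fixed $x$, the events counted by $M(x)$ are independent under the law of the sample. Thus $\mathbb P\{M(x)\ge r\}\le(ke^{-2\beta})^r\le e^{-\beta r}$. Using $r^qe^{-\beta r/4}\le(4q/(e\beta))^q$, we obtain

$$\mathbb E\int M^qd\mu\le\sum_{r\ge1}r^qe^{-\beta r}\le2\,(1+2q/\beta)^q\,e^{-3\beta/4}.$$

By Markov's inequality, $\int M^qd\mu\le(1+2q/\beta)^qe^{-\beta/2}$ with probability at least $1-2e^{-\beta/4}$. Intersecting the two events and taking $q$-th roots completes the proof. □
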